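# Forward Passes Need Twice the Bits: A Sharp Memory Threshold for Zeroth-Order Minimization of Lipschitz Convex Functions in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) optimization is often chosen to save memory. We show that on nonsmooth convex problems it can need twice the memory of a gradient method. Consider a $G$-Lipschitz convex function on $\mathbb R^n$ with a minimizer in the ball of radius $R$. Fix an accuracy $\varepsilon$ with $K=GR/\varepsilon\ge128$. Storing a solution takes about $n\log_2K$ bits, and a subgradient method with stochastic rounding runs in that space.

We prove that a ZO algorithm with at most $n(2\log_2K-13)$ bits needs exponentially many evaluations in $n/K^2$. This holds for exact function values and for randomized algorithms, provided that each evaluated point is determined by the stored bits, seeds included. Conversely, a coordinate method with $2n\log_2K+O(n+\log K)$ bits needs only $O(nK^2)$ evaluations. For $n\gg K^2\log n$, the threshold for polynomially many evaluations is thus located to within $O(1)$ bits per parameter.

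More generally, suppose that the evaluated points must come from a fixed set of $2^{bn}$ points, while auxiliary memory is unlimited. For $\mathrm{poly}(n,2^b)\le Q\le2^{cn}$, the optimal error after $Q$ evaluations is
$$\Theta\big(GR\min\{2^{-b/2},\ 2^{-b}\sqrt{n/\log Q}\}\big).$$
An analogous law holds for smooth convex functions when all probes lie on a uniform grid.

## 1. Introduction

Forward-only training avoids the storage required by backpropagation. MeZO (Malladi et al., 2023) perturbs the weights in place and regenerates each perturbation from a short seed. Coherent Coordinate Descent (CoCD; Liang et al., 2026) removes the randomness as well. It probes coordinates cyclically, keeps stale finite differences in a buffer of adjustable size, and relies on a large difference interval to smooth the landscape.

CoCD treats memory as an explicit budget, which raises a basic question: how small can that budget be? The ideal would be to train in the space needed to store the trained model. One might also hope that a longer gradient history, a wider interval or a seeded perturbation would make up for coarse weights.

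We show that both hopes fail in the worst case, for a geometric reason. A method with finite memory can evaluate the objective at only finitely many points, and a convex function can have a kink at every one of them. Using optimal transport, we arrange the kinks so that the subdifferentials at the storable points near a chosen center split the ball of slopes into cells of equal volume. Each cell is then wide in almost every direction, and that width can conceal a direction of descent.

A count explains the factor two. With $b$ bits per parameter, at most about $(2^b/K)^n$ storable points lie within distance $\varepsilon/G$ of a suitable center. Each cell therefore has width about $GK2^{-b}$. A slope of $\varepsilon/R=G/K$ can be hidden as long as $2^b\ll K^2$.

Our contributions are as follows.

- **A lower bound for every number format.** Theorem 5.1 applies to any finite set of evaluation points and any randomized algorithm, with exact values and unlimited auxiliary memory.
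- **A sharp memory threshold.** For Lipschitz convex objectives in high dimension, and evaluation points determined by the memory, $O(1)$ bits per parameter separate $\exp(\Omega(n/K^2))$ evaluations from $O(nK^2)$ (Corollary 5.3).
- **The optimal error of a format.** Theorem 5.4 determines this error up to constants for budgets between polynomial and exponential. Its high-dimensional branch is also attained by a deterministic cyclic method (Proposition 5.5).
- **The cost of large intervals.** For smooth convex objectives, Theorem 5.6 gives the optimal error when all probes lie on a uniform grid.

## 2. Related Works

### 2.1 Zeroth-Order Optimization

Randomized smoothing minimizes Lipschitz convex functions with polynomially many evaluations (Nesterov and Spokoiny, 2017). For minimization over a ball with exact values and $K^2\le n$, Zhang et al. (2026) prove that $\tilde\Omega(nK^2)$ evaluations are needed. These results place no limit on memory.

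Lee et al. (2018) showed that finite differences at a random nearby point approximate a subgradient. Our randomized upper bound uses this idea on a grid.

### 2.2 Memory and Precision

Woodworth and Srebro (2019) posed the memory–query problem for first-order oracles. They showed that $n\log_2(K/2)$ bits are necessary and that $O(n\log K)$ suffice. Later lower bounds show that superlinear memory is needed to approach cutting-plane complexity (Marsden et al., 2022; Blanchard, 2024; Menart et al., 2026). They concern regimes in which gradient descent is not query-optimal.

We study the high-dimensional regime, and the leading constant of the memory. The behavior of gradient methods under stochastic rounding is well understood (Li et al., 2017). We know of no earlier result showing that exact function values require a larger constant.

### 2.3 Optimization with Inexact Values

The closest lower bounds are those of Singer and Vondrák (2015) and Risteski and Li (2016), sharpened by Pasechnyuk-Vilensky et al. (2026). They hide a random direction behind adversarial errors in the function values. We borrow the hidden direction and the truncated support function from this line of work. Our oracle makes no errors, so the hiding has to come from the kinks.

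Three further tools are classical:

- equal-volume power diagrams (Aurenhammer et al., 1998);
- sup-convolution (Lasry and Lions, 1986);
- sampling from approximately log-concave densities, as used for optimization by Belloni et al. (2015).

## 3. Preliminaries

### 3.1 Problem Formulation and Notation

Let $|\cdot|$ be the Euclidean norm and $B_R$ the ball of radius $R$ about the origin. We write $\log=\log_2$ and assume $n\ge2$.

The class $\mathcal F(G,R)$ consists of the convex $G$-Lipschitz functions $f:\mathbb R^n\to\mathbb R$ that attain their minimum $f^*$ at some $x^*\in B_R$. The error of an output $\hat x$ is $f(\hat x)-f^*$. We fix a selection of subgradients $g(x)\in\partial f(x)$.

Stochastic rounding $\mathrm{rnd}_h(x)$ moves each coordinate to an adjacent multiple of $h$, independently and without bias. It satisfies
$$|\mathrm{rnd}_h(x)-x|\le h\sqrt n,\qquad \mathbb E|\mathrm{rnd}_h(x)-x|^2\le nh^2/4 .$$

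### 3.2 Formats and Optimizer State

**Definition 3.1 (Format).** A *$b$-bit format* is a set $\mathcal C\subset\mathbb R^n$ with $|\mathcal C|\le2^{bn}$. An *algorithm over $\mathcal C$* evaluates $f$ exactly at up to $Q$ adaptively chosen points of $\mathcal C$ and then outputs any point of $\mathbb R^n$. Its memory and randomness are unlimited. We write $\mathcal E(b,Q)$ for the infimum, over $b$-bit formats and algorithms over them, of the worst expected error on $\mathcal F(G,R)$.

No structure is imposed on $\mathcal C$. Fixed point, floating point and vector quantization with a fixed codebook are all covered.

CoCD with $b$-bit weights and a fixed interval evaluates within a set of $2n\cdot2^{bn}$ points, whatever the size of its buffer. A two-point method with a fixed radius and an $s$-bit seed evaluates within a set of $2^{bn+s+1}$ points.

**Definition 3.2 (Memory).** An *$(S,U)$-algorithm* keeps $S$ bits between steps. In each step it evaluates $f$ at two points, which are determined by the step number, the stored bits and $U$ fresh random bits. It then updates the stored bits by an arbitrary randomized map. Its output is a function of the final state.

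The case $U=0$ describes a method that writes the evaluated point into memory. Such a method may still flip as many coins as it likes when updating that memory. An $(S,U)$-algorithm that makes $Q$ evaluations stays within a fixed set of at most $Q2^{S+U}$ points.

## 4. Methodology: Coordinate Sweeps on Two Grids

Fix an integer $k\ge1$ and put
$$\rho=R/k,\qquad H=\rho/\sqrt n,\qquad h=H/k .$$
The coarse grid $H\mathbb Z^n$ is accurate enough to hold a solution with error $O(GR/k)$. The fine grid $h\mathbb Z^n$ is used to find points at which $f$ has only small kinks.

### 4.1 The Randomized Sweep

Let $J\in\mathbb Z^n$ have independent coordinates with $\Pr(J_i=j)\propto e^{-|j|/k}$. Start from $x=0$. One sweep consists of four steps.

1. Draw and store $J$, and let $z=x+hJ$.
2. For $i=1,\dots,n$, compute $D_i=(f(z+he_i)-f(z))/h$. Round it stochastically to a multiple of $G/\sqrt n$, and store the result $\hat D_i$ in a buffer.
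3. Abandon the sweep as soon as $\|J\|_1>2k(n+\ln k)$ or $\sum_i|\hat D_i|>3G\sqrt n$. Set $v=0$ in that case, and $v=\hat D$ otherwise.
4. Replace $x$ by $\mathrm{rnd}_H\big(\mathrm{Proj}_{B_R}(x-\rho v/G)\big)$.

The algorithm returns $x$ after a number of sweeps chosen uniformly from $\{0,\dots,k^2-1\}$.

The buffer takes only $O(n)$ bits. The offset $J$ takes as many bits as the iterate, and it accounts for the factor two.

### 4.2 A Deterministic Variant

A cyclic search can replace the random offset. Let $\lambda=G/\rho$ and start from $x=0$.

1. Set $z=x$.
2. Cycle through the moves $z\mapsto z\pm he_i$. Accept a move whenever it increases $f(z)-\lambda|z-x|^2$ by more than $\lambda h^2$. Stop after a full cycle with no accepted move.
3. Replace $x$ by $2x-z$.

The algorithm repeats these steps $k^2$ times, stopping early if $x$ leaves $B_{2R}$. It returns the best center $x$ that it evaluated.

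## 5. Theoretical Analysis

We begin with the lower bound and derive the memory threshold from it. We then determine the optimal error of a format, and finally turn to smooth objectives.

### 5.1 A Lower Bound for Every Format

**Theorem 5.1 (Lower Bound).** Suppose that
$$\gamma:=\max\left\{2^{-b/2-1},\ \sqrt{\frac{18\ln(4Q+8)}{n-1}}\right\}\le\frac14 .$$
For every $b$-bit format and every algorithm over it with $Q$ evaluations, there is an $f\in\mathcal F(G,R)$ on which, with probability at least $1/2$, the error is at least
$$\frac{GR\,2^{-b}}{48\gamma}.$$

*Proof.* See Appendix A.

**Interpretation.** When $n$ is large, the bound is $GR2^{-b/2}/24$. A grid with the same number of bits can represent a solution with error $O(GR2^{-b})$. Function values therefore give access to only half of the stored digits. No buffer, stencil or averaging rule changes this.

### 5.2 The Memory Threshold

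**Theorem 5.2 (Upper Bound).** The algorithm of §4.1 has expected error at most $31GR/k$ on $\mathcal F(G,R)$. It makes at most $2nk^2$ evaluations, and it is an $(S,0)$-algorithm with
$$S=2n\log k+O(n+\log k).$$
If each query instead returns one chosen coordinate of $g(x)$, the same error is attained with $nk^2$ queries and $n\log k+O(n+\log k)$ bits.

*Proof.* See Appendix B.

The second statement is the standard guarantee for stochastic rounding. We include it to compare two oracles that each return one number per query.

**Corollary 5.3 (Two Copies Are Necessary and Sufficient).** Let $K=GR/\varepsilon\ge128$, and require expected error at most $\varepsilon$ on $\mathcal F(G,R)$.

1. Every $(S,U)$-algorithm with $S+U\le n(2\log K-13)$ needs
$$Q\ge\tfrac14\exp\big(50(n-1)/K^2\big)-2 .$$
2. Some $(S,0)$-algorithm with $S=2n\log K+O(n+\log K)$ needs only $O(nK^2)$ evaluations.

*Proof.* For the first part, suppose that $\ln(4Q+8)<50(n-1)/K^2$. Then $Q\le2^n$, so the algorithm runs over a format with $b=2\log K-12$. In Theorem 5.1 we have $\gamma=32/K\le1/4$. On some $f$ the expected error is therefore at least $GR2^{-b}/(96\gamma)=4\varepsilon/3$, a contradiction.

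For the second part, take $k=\lceil31K\rceil$ in Theorem 5.2. ∎

**Interpretation.** Stored bits and random bits enter the bound only through their sum. A method that runs in the space of one solution must inject about $n\log K$ fresh random bits into the evaluated points, and a short seed cannot substitute for them.

Some charge for randomness is unavoidable. If $J$ can be reread from a free random tape, the algorithm of §4.1 needs only $n\log k+O(n+\log k)$ bits.

### 5.3 The Optimal Error of a Format

**Theorem 5.4 (Optimal Error).** There are absolute constants $c,C>0$ such that, whenever $b\ge2$ and $(n2^b)^C\le Q\le2^{cn}$,
$$\mathcal E(b,Q)=\Theta\left(GR\min\left\{2^{-b/2},\ 2^{-b}\sqrt{\frac n{\log Q}}\right\}\right).$$

*Proof.* See Appendix C.

Within this range of budgets, the number of bits per parameter required for accuracy $\varepsilon$ is
$$\log K+\min\left\{\log K,\ \tfrac12\log\frac n{\log Q}\right\}\pm O(1).$$
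The first term pays for representing the answer. The second is the additional cost of using function values.

**Proposition 5.5 (Deterministic Upper Bound).** The algorithm of §4.2 has error at most $6GR/k$ on $\mathcal F(G,R)$. It makes $O(n^2k^4)$ evaluations over a format with $2\log k+O(1)$ bits.

*Proof.* See Appendix B.

Thus a deterministic cyclic method, of the kind advocated by Liang et al., attains the optimal format size in high dimension.

### 5.4 Smooth Objectives and Large Intervals

We now consider convex functions with $L$-Lipschitz gradient and a minimizer in $B_R$. We say that a set $\mathcal C$, possibly infinite, has *gap* $h$ if in each coordinate any two of its points either agree or differ by at least $h$. The grid $h\mathbb Z^n$ is an example. Put $\delta=h\sqrt n$.

**Theorem 5.6 (Smooth Objectives).** Let $\mathcal C$ have gap $h$. Suppose that $\delta\le R$ and $\ln(2Q+2)\le n/16$. Consider any randomized algorithm whose $Q$ evaluation points and output lie in $\mathcal C$. On some function of the class, with probability at least $1/2$, its error is at least
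$$\frac{L\delta}{32}\min\left\{R,\ \frac{n\delta}{64\ln(2Q+2)}\right\}.$$
If $\mathcal C=h\mathbb Z^n$ and $(nR/\delta)^C\le Q\le2^{cn}$, an expected error of this order is attainable.

*Proof.* See Appendix D.

**Interpretation.** With exact gradients at grid points, gradient descent with stochastic rounding reaches error $O(L\delta^2)$. With values on the same grid, the high-dimensional error is of order $L\delta R$. Plain forward differences already attain this order.

For smooth functions there is a remedy: probes much shorter than $h$ recover the gradient, and they add only $n$ points per grid point. So Theorem 5.6 is a statement about large intervals, whereas Theorem 5.1 holds for all intervals.

## 6. Conclusion and Future Work

**Theoretical Contributions.** For Lipschitz convex objectives in high dimension, a ZO method whose evaluation points are determined by its memory needs twice the bits of a solution to run with polynomially many evaluations. That amount suffices, up to $O(1)$ bits per parameter. The obstruction lies in the set of points that can be evaluated, so additional gradient history cannot remove it.

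**Limitations and Future Directions.** These are worst-case results, and we report no experiments. The hard function depends on the format and need not be efficiently computable. Workspace within a step is not counted.

Our total-memory bound is sharp only for randomized algorithms in high dimension. The deterministic method and the second branch of Theorem 5.4 are shown to be optimal only in format size. We do not know whether they can be implemented within the same total memory.

## Impact Statement

This work is theoretical. It identifies limits on forward-only training with low-precision weights and introduces no new application.

## Appendix A. Proof of the Lower Bound

Let $\mu$ be the uniform probability measure on $B_1$, and let $a$ be uniform on the unit sphere. We use two standard facts.

- **Urysohn's inequality** (Artstein-Avidan et al., 2015). Every convex body $V\subset B_1$ satisfies $\mathbb E\max_{p\in V}\langle p,a\rangle\ge\mu(V)^{1/n}$.
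- **Spherical concentration** (Ledoux, 2001). If $u$ is 1-Lipschitz, then $\Pr(u(a)-\mathbb Eu(a)>t)\le e^{-(n-1)t^2/2}$ for every $t>0$.

The next lemma is due to Aurenhammer et al. (1998). We include its short proof.

**Lemma A.1 (Equal Cells).** For every nonempty finite set $I\subset\mathbb R^n$, there are weights $(w_z)_{z\in I}$ such that each cell
$$V_z=\{p\in B_1:\ \langle p,z\rangle-w_z\ge\langle p,z'\rangle-w_{z'}\ \text{for all }z'\in I\}$$
has $\mu(V_z)=1/|I|$.

*Proof.* Consider the convex function
$$\Psi(w)=\int\max_{z\in I}\big(\langle p,z\rangle-w_z\big)\,d\mu(p)+\frac1{|I|}\sum_zw_z .$$
It is unchanged when a constant is added to all weights. It also satisfies
$$\Psi(w)\ge\frac1{|I|}\sum_zw_z-\min_zw_z-\max_z|z| .$$
Hence it is coercive on $\{w:\min_zw_z=0\}$ and attains its minimum.

Ties between distinct points of $I$ occur on a set of measure zero. So $\Psi$ is differentiable, with $\partial\Psi/\partial w_z=1/|I|-\mu(V_z)$. These derivatives vanish at a minimizer. ∎

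**Proof of Theorem 5.1.** We construct 3-Lipschitz functions and rescale at the end. Put $r=R2^{-b}/(8\gamma)$. Since $\gamma^2\ge2^{-b-2}$, we have $r/\gamma\le R/2$.

*Step 1: a center with few storable neighbors.* If $x_0$ is uniform in $B_{R/2}$, the expected number of points of $\mathcal C$ within distance $r$ of $x_0$ is at most
$$2^{bn}(2r/R)^n=(4\gamma)^{-n}.$$
Fix an $x_0$ for which the number is at most this bound. Let $I$ consist of those points together with $x_0$. Since $\gamma\le1/4$,
$$|I|\le1+(4\gamma)^{-n}\le(2\gamma)^{-n}.\tag{1}$$

*Step 2: the function seen by the algorithm.* Apply Lemma A.1 to $I$, and normalize the weights so that $w_{x_0}=0$. For $p\in B_1$ define the affine function
$$A_p(x)=\langle p,x\rangle-\max_{z\in I}\big(\langle p,z\rangle-w_z\big).$$
For every $z\in I$,
$$A_p(z)\le w_z,\qquad\text{with equality if }p\in V_z.\tag{2}$$
Thus $\phi=\max_{p\in B_1}A_p$ is convex and 1-Lipschitz, and $\phi(z)=w_z$ on $I$. In particular, $|\phi(x)|\le|x-x_0|$. Set
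$$\Phi(x)=\max\{\phi(x),\ 3|x-x_0|-2r\}.$$
The second term attains the maximum when $|x-x_0|\ge r$. Also $\Phi\ge-r/2$ everywhere, because
$$\max\{-t,\ 3t-2r\}\ge-r/2\qquad\text{for all }t.\tag{3}$$

*Step 3: the hidden functions.* For a unit vector $a$, define
$$\phi_a(x)=\max\{A_p(x):\ p\in B_1,\ \langle p,a\rangle\le-\gamma\},$$
$$\sigma_a(y)=\max\{\langle p,y\rangle:\ p\in B_1,\ \langle p,a\rangle\le\gamma/3\},$$
$$f_a(x)=\max\{\phi_a(x),\ 3\sigma_a(x-x_0)-2r,\ -r\}.$$
The function $f_a$ is convex and 3-Lipschitz, and $f_a\le\Phi$.

Consider the point $x_a=x_0+(r/\gamma)a$, which lies in $B_R$. By (2) we have $A_p(x_0)\le0$, so $\phi_a(x_a)\le-r$. We also have $3\sigma_a(x_a-x_0)-2r\le-r$. Hence $x_a$ minimizes $f_a$, and the minimum is $-r$.

*Step 4: a fixed query reveals nothing.* Call a point $x\in\mathbb R^n$ *blind for $a$* if the following hold:

1. $\langle a,x-x_0\rangle\le(\gamma/3)|x-x_0|$;
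2. if $x\in I$, then $V_x$ contains a point $p$ with $\langle p,a\rangle\le-\gamma$.

Condition 1 gives $\sigma_a(x-x_0)=|x-x_0|$. For $x\in I$, condition 2 and (2) give $\phi_a(x)=\phi(x)$. Points of $\mathcal C\setminus I$ are farther than $r$ from $x_0$. It follows that
$$f_a(x)=\Phi(x)\qquad\text{for every blind }x\in\mathcal C.\tag{4}$$

Now fix $x$ and choose $a$ uniformly. By concentration, condition 1 fails with probability at most $e^{-(n-1)\gamma^2/18}$.

For $x\in I$, the function $a\mapsto\max_{p\in V_x}\langle p,-a\rangle$ is 1-Lipschitz. Its mean is at least $2\gamma$, by Urysohn's inequality and (1). So condition 2 fails with probability at most $e^{-(n-1)\gamma^2/2}$.

By the definition of $\gamma$, the point $x$ fails to be blind with probability at most $2/(4Q+8)$.

*Step 5: coupling.* Fix the algorithm's random choices and run it on $\Phi$. Its queries and its output $\hat x$ do not depend on $a$. With probability at least $1/2$ over $a$, all the queries, the output and $x_0$ are blind.

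On this event, (4) and induction on the queries show that the run on $f_a$ is identical to the run on $\Phi$. Since $x_0$ is blind, $\phi_a(x_0)=0$, and so $\phi_a(\hat x)\ge-|\hat x-x_0|$. Since $\hat x$ is blind, (3) now gives $f_a(\hat x)\ge-r/2$. The error is therefore at least $r/2$.

Averaging over the algorithm's randomness, some fixed $a$ produces this error with probability at least $1/2$. The function $(G/3)f_a$ belongs to $\mathcal F(G,R)$, and the corresponding error is $Gr/6=GR2^{-b}/(48\gamma)$. ∎

## Appendix B. Proofs for the Coordinate Sweeps

We use the counting bound
$$\#\{j\in\mathbb Z^n:\|j\|_1\le M\}\le2^n\binom{n+\lfloor M\rfloor}{n}\le\big(2e(1+M/n)\big)^n.\tag{5}$$

**Lemma B.1 (Offsets).** Let $k\ge1$ be real, and let $J$ be distributed as in §4.1. Then
$$\mathbb E|J|^2\le2nk^2,\qquad\Pr\big(\|J\|_1>2k(n+t)\big)\le e^{-t}\quad(t\ge0).$$
Moreover, every bounded $u:\mathbb Z^n\to\mathbb R$ satisfies
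$$|\mathbb Eu(J\pm e_i)-\mathbb Eu(J)|\le\frac2k\,\mathbb E|u(J)|,\qquad\mathbb E|u(J\pm e_i)|\le3\,\mathbb E|u(J)|.\tag{6}$$

*Proof.* Put $q=e^{-1/k}$. Summing geometric series gives
$$\mathbb EJ_i^2=\frac{2q}{(1-q)^2}\le2k^2,\qquad\mathbb Ee^{|J_i|/(2k)}=\frac{(1+\sqrt q)^2}{1+q}\le2 .$$
The tail bound follows from Markov's inequality. A shift by $\pm e_i$ multiplies each probability by a factor in $[e^{-1/k},e^{1/k}]$, which gives (6). ∎

Convexity and the Lipschitz bound give, for all $x$ and $z$,
$$\langle g(z),x-x^*\rangle\ge f(x)-f^*-2G|z-x|.\tag{7}$$

**Proof of Theorem 5.2.** Condition on the center $x$, which satisfies $|x|\le R+\rho\le2R$. For the analysis, define $D$ and $\hat D$ even when the sweep is abandoned. Write
$$\hat D=g(z)+s+\xi,\qquad s=D-g(z),\qquad\xi=\hat D-D .$$
The rounding error satisfies $\mathbb E\xi=0$ and $|\xi|\le G$.

*The finite differences.* Convexity gives $g_i(z)\le D_i\le g_i(z+he_i)$. Thus $s_i\ge0$, and (6) gives $\mathbb Es_i\le(2/k)\mathbb E|g_i(z)|$. Consequently
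$$|\mathbb Es|\le2G/k,\qquad\mathbb E\|s\|_1\le2G\sqrt n/k .$$
By (6) again, $\mathbb ED_i^2\le4\mathbb Eg_i(z)^2$. Hence $\mathbb E|v|^2\le\mathbb E|\hat D|^2\le5G^2$.

*Abandoned sweeps.* If $\|s\|_1\le G\sqrt n$, then $\|\hat D\|_1\le3G\sqrt n$. By Markov's inequality and Lemma B.1, the event $\mathcal A$ that the sweep is abandoned has probability at most $3/k$. We have
$$\mathbb Ev-\mathbb Eg(z)=\mathbb E[s\mathbf 1_{\mathcal A^c}]-\mathbb E[(g(z)+\xi)\mathbf 1_{\mathcal A}].$$
Since $s$ has nonnegative coordinates, the first term has norm at most $|\mathbb Es|$. Therefore $|\mathbb Ev-\mathbb Eg(z)|\le8G/k$.

*Descent.* We have $\mathbb E|z-x|\le\sqrt2\rho$ and $|x-x^*|\le3R$. Combining the last estimate with (7) gives
$$\langle\mathbb Ev,x-x^*\rangle\ge f(x)-f^*-27G\rho .$$
Projection does not increase the distance to $x^*$. Rounding adds at most $\rho^2/4$ to its expected square. So the next center $x^+$ satisfies
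$$\mathbb E|x^+-x^*|^2\le|x-x^*|^2-\frac{2\rho}G\big(f(x)-f^*\big)+60\rho^2.\tag{8}$$
Sum (8) over $k^2$ sweeps and use $|x^*|\le R=k\rho$. The average expected error is at most $61G\rho/2\le31GR/k$.

*Memory.* By (5):

- the center takes $n\log k+O(n)$ bits, since $\|x/H\|_1\le2nk$;
- the offset takes $n\log k+O(n+\log k)$ bits, since an oversized offset is never stored;
- the buffer takes $O(n)$ bits, since its integer entries have $\ell_1$ norm at most $3n$.

The counters take $O(\log(nk))$ bits. The stored data determine both points evaluated in each step.

*Subgradient queries.* Omit the offset and take $v=\mathrm{rnd}_{G/\sqrt n}(g(x))$, assembled one coordinate at a time. Then $\|v\|_1\le2G\sqrt n$, $\mathbb Ev=g(x)$ and $\mathbb E|v|^2\le5G^2$. So (8) holds again. ∎

**Proof of Proposition 5.5.** Let $\psi(z)=f(z)-\lambda|z-x|^2$. The Lipschitz bound gives $\psi(z)\le\psi(x)+G^2/(4\lambda)$. Each search therefore accepts at most $G^2/(4\lambda^2h^2)=nk^2/4$ moves, and makes $O(n^2k^2)$ evaluations. Since $\psi(z)\ge\psi(x)$ throughout, we also have $|z-x|\le\rho$.

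When the search stops, for each $i$ and each sign,
$$\pm hg_i(z)\le f(z\pm he_i)-f(z)\le\pm2\lambda h(z_i-x_i)+2\lambda h^2 .$$
Hence $|g(z)-2\lambda(z-x)|\le2\lambda h\sqrt n=2G/k$. If $|x-x^*|\le R$, then (7) gives, for $x^+=2x-z$,
$$|x^+-x^*|^2\le|x-x^*|^2-\frac\rho G\big(f(x)-f^*-4G\rho\big)+\rho^2 .$$

As long as the error exceeds $6G\rho$, the squared distance to $x^*$ falls by more than $\rho^2$ per repetition, and the center stays in $B_{2R}$. This cannot happen $k^2$ times. So some evaluated center has error at most $6G\rho$.

All evaluations lie in $h\mathbb Z^n\cap B_{4R}$. By (5), this set has at most $(Ck^2)^n$ points. ∎

## Appendix C. Proof of the Optimal Error

We use two published facts about Markov chains.

- **Conductance** (Mathé and Novak, 2007). Consider a log-concave density on $B_1$ whose logarithm is $\alpha$-Lipschitz. The Metropolis ball walk with radius $t=\min\{(n+1)^{-1/2},\alpha^{-1}\}$ has conductance at least $ct/\sqrt{n+1}$, for an absolute constant $c>0$.
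- **Mixing** (Lovász and Simonovits, 1993). Consider a lazy reversible chain with conductance $\varphi$, whose initial density relative to its stationary law is at most $M$. After $N$ steps it is within $\sqrt M(1-\varphi^2/2)^N$ of that law in total variation.

The following lemma adapts the approach of Belloni et al. (2015).

**Lemma C.1 (Sampling).** Let $\bar f$ be convex and $\Lambda$-Lipschitz on $B_1$. Let $\beta>0$ and $1\le\ell\le n$. Suppose that $|F-\bar f|\le\ell/\beta$, and that independent unbiased samples of $F(x)$ with variance at most $4\Lambda^2$ are available. Put $A=n+\beta\Lambda$. Then $(e^\ell A)^{O(1)}$ samples suffice to produce $X\in B_1$ with
$$\mathbb E\bar f(X)-\min_{B_1}\bar f=O(n/\beta).$$

*Proof.* Run the lazy ball walk for the density $\pi\propto e^{-\beta F}$, with the radius corresponding to $\alpha=\beta\Lambda$, from a uniform starting point.

Compared with the walk for $e^{-\beta\bar f}$, all unnormalized masses and Metropolis flows change by factors in $[e^{-\ell},e^\ell]$. The conductance is therefore at least $e^{-2\ell}A^{-O(1)}$. The initial density is at most $e^{2\beta\Lambda+2\ell}$. So $N=(e^\ell A)^{O(1)}$ steps bring the walk within $1/A$ of $\pi$.

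Put $W=\beta(\bar f-\min_{B_1}\bar f)$. Contracting $B_1$ by a factor of two toward a minimizer and using convexity gives
$$\int_{B_1}e^{-W/2}\le2^n\int_{B_1}e^{-W}.$$
Hence $\mathbb E_\pi e^{W/2}\le2^ne^{2\ell}$, and Jensen's inequality gives $\mathbb E_\pi W\le6n$.

To implement the walk, estimate each required value of $F$ to within $1/(\beta NA)$, with failure probability at most $1/(NA)$. By Chebyshev's inequality, $O(A^2(NA)^3)$ samples per value suffice. The acceptance probability is $\beta$-Lipschitz in the difference of the two values. The implemented walk can therefore be coupled to the exact walk with failure probability $O(1/A)$.

A total variation error of $O(1/A)$ adds $O(\Lambda/A)=O(1/\beta)$ to the expected value of $\bar f$. ∎

**Proof of Theorem 5.4.** The lower bound is Theorem 5.1. For the upper bounds, scale so that $G=R=1$. The output $0$ always has error at most $1$.

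*First branch.* The algorithm of Theorem 5.2 stores its own counters, so it evaluates within a set of $2^{S+1}$ points. The hypotheses imply $b\le n$. We may therefore take $k=\Theta(2^{b/2})$ within a $b$-bit format, unless $b$ is bounded, in which case we output $0$. The error is $O(2^{-b/2})$, and $2nk^2\le Q$.

*Second branch.* For a small absolute constant $c_0$, put
$$\ell=c_0\ln Q,\qquad k=\sqrt{n/\ell},\qquad\delta=2^{6-b},\qquad h=\delta/\sqrt n .$$
We show that error $O(k\delta)$ is attainable. We may assume $k\delta\le1$. With $J$ as in Lemma B.1, define
$$\bar f(x)=\mathbb Ef(x+hJ),\qquad F(x)=\mathbb E\bar f(\mathrm{rnd}_h(x)).$$
The function $\bar f$ is convex and 1-Lipschitz, and $f\le\bar f\le f+\sqrt2k\delta$. We claim that
$$0\le F-\bar f\le\delta/(2k).\tag{9}$$

The left inequality is Jensen's. For the right one, let $Y=\mathrm{rnd}_h(x)$. The vector $\bar g(y)=\mathbb Eg(y+hJ)$ is a subgradient of $\bar f$ at $y$, so
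$$F(x)-\bar f(x)\le\sum_i\mathbb E\big[\bar g_i(Y)(Y_i-x_i)\big].$$
Condition on all coordinates of $Y$ except the $i$th, and let $Y^-$ and $Y^+$ be the two possible values of $Y$. The $i$th term is then at most $\frac h4|\bar g_i(Y^+)-\bar g_i(Y^-)|$.

By (6), this is at most $\frac h{2k}\mathbb E_J|g_i(Y+hJ)|$, whichever of the two values $Y$ takes. Average over $Y$, sum over $i$, and use $\|g\|_1\le\sqrt n$. This proves (9).

Apply Lemma C.1 with $\beta=n/(k\delta)$. By (9), $\beta|F-\bar f|\le\ell/2$. A single evaluation $f(\mathrm{rnd}_h(x)+hJ)$ is an unbiased sample of $F(x)$ with variance at most $3$. The lemma gives expected error $O(k\delta)$ for $\bar f$, and hence for $f$.

The number of evaluations is $(e^\ell n2^b)^{O(1)}$. This is at most $Q$ once $c_0$ is small and then $C$ is large. The same choices ensure $1\le\ell\le n$.

It remains to bound the format. If any offset has $\|J\|_1>4kn$, stop and output $0$. By Lemma B.1, this has probability at most $Qe^{-n}\le e^{-n/2}\le\delta$, so it adds at most $\delta$ to the expected error. All evaluations then lie in
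$$\{x\in h\mathbb Z^n:\|x\|_1\le6\sqrt n\}.$$
By (5), this set has at most $(39/\delta)^n\le2^{bn}$ points. ∎

## Appendix D. Proof for Smooth Objectives

**Proof of Theorem 5.6, lower bound.** We use the Moreau-envelope form of smooth convex interpolation (Taylor et al., 2017). Put
$$\gamma=\frac\delta4,\qquad\theta^2=\frac{2\ln(2Q+2)}n,\qquad r=\min\left\{R,\frac\gamma{8\theta^2}\right\}.$$
The hypotheses give $r\ge\gamma$.

Choose $a$ uniformly from $\{\pm n^{-1/2}\}^n$, and call $z\in\mathcal C$ *blind* if $\langle a,z\rangle\le\theta|z|$. By Hoeffding's inequality, a fixed point fails to be blind with probability at most $1/(2Q+2)$. The gap condition gives
$$|\langle a,z-z'\rangle|\le\frac{\|z-z'\|_1}{\sqrt n}\le\frac{|z-z'|^2}\delta\qquad(z,z'\in\mathcal C).\tag{10}$$

For blind $z$, put $p_z=z-\gamma a$ and
$$A_z(x)=\tfrac12|z|^2+\langle p_z,x-z\rangle+\tfrac18|p_z|^2 .$$
Define
$$F_a=\max\Big\{\sup_{z\text{ blind}}A_z,\ -\frac{\gamma r}2\Big\},\qquad f_a(x)=\min_y\big\{F_a(y)+2|y-x|^2\big\}.$$
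For fixed $x$, $A_z(x)$ is a strictly concave quadratic in $z$. So $F_a$ is finite and convex, and $f_a$ is convex with 4-Lipschitz gradient.

*The minimum.* For blind $z$,
$$A_z(ra)=-\tfrac38|z|^2+\big(r+\tfrac34\gamma\big)\langle a,z\rangle-\gamma r+\tfrac18\gamma^2\le\tfrac23\big(r+\tfrac34\gamma\big)^2\theta^2-\gamma r+\tfrac18\gamma^2 .$$
Since $\gamma\le r$ and $r\theta^2\le\gamma/8$, the right side is at most $-\gamma r/2$. Thus $F_a$ and $f_a$ both attain their minimum $-\gamma r/2$ at $ra\in B_R$.

*The observed values.* Let $z$ be blind and put $y=z-p_z/4$. For every blind $z'$, (10) gives
$$A_z(y)-A_{z'}(y)=\tfrac38|z-z'|^2+\gamma\langle a,z-z'\rangle\ge0 .$$
Moreover,
$$A_z(y)=\tfrac12|z|^2-\tfrac18|p_z|^2\ge-\gamma^2/4\ge-\gamma r/2 .$$
Hence $F_a(y)=A_z(y)$ and $4(z-y)=p_z\in\partial F_a(y)$. So $y$ attains the minimum defining $f_a(z)$, and $f_a(z)=\frac12|z|^2$.

Run the algorithm on $\frac12|\cdot|^2$. With probability at least $1/2$, all its queries and its output are blind. The run on $f_a$ is then identical, and its error is at least $\gamma r/2$. Fix $a$ by averaging and multiply by $L/4$. The error becomes $L\gamma r/8$, which is the stated bound.

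**Upper bound.** Scale so that $L=R=1$. Smoothness and convexity give
$$0\le\mathbb Ef(\mathrm{rnd}_h(x))-f(x)\le\delta^2/8.\tag{11}$$

For the first branch, forward differences at a grid point nearest to $x$ give a vector $v$ with $|v-\nabla f(x)|\le\delta$. The step $x^+=\mathrm{Proj}_{B_1}(x-v)$ then satisfies
$$f(x^+)-f^*\le\tfrac12\big(|x-x^*|^2-|x^+-x^*|^2\big)+2\delta .$$
After $\lceil1/\delta\rceil$ steps from the origin, the average iterate has error $O(\delta)$.

For the second branch, apply Lemma C.1 with
$$\bar f=f,\qquad F(x)=\mathbb Ef(\mathrm{rnd}_h(x)),\qquad\Lambda=3,\qquad\ell=c_0\ln Q,\qquad\beta=8\ell/\delta^2 .$$
Its hypotheses follow from (11) and from the fact that $f$ is 3-Lipschitz on $B_2$. The expected error is $O(n\delta^2/\ln Q)$, and the number of evaluations is $(e^\ell n/\delta)^{O(1)}\le Q$.

In both branches, round the output stochastically to the grid. By (11), this adds at most $\delta^2/8$ to the expected error. ∎
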